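# Superconvergence of Low-Fidelity and Multifidelity Active Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-fidelity model may reproduce the values of an expensive model more accurately than its gradients. We ask which of the two errors determines the accuracy of the active subspace. Existing bounds are linear in the gradient error $\sigma$. For Gaussian inputs, we prove a bound that is linear in the value error, and in which $\sigma$ appears only multiplied by itself or by the size of the inactive derivatives. The bound is sharp, is free of the ambient dimension, and requires only one derivative. It yields an oracle inequality for the true ridge approximation error, by which active subspaces are quasi-optimal for functions with two derivatives. We then add a commutator to the multifidelity estimator of Lam, Zahm, Marzouk, and Willcox, at no cost in model evaluations. For nearly ridge functions and tolerances $\varepsilon$ above the value error, this lowers the number of high-fidelity gradients from order $\sigma^2/\varepsilon^2$ to order $\sigma^4/\varepsilon^2$. For one active direction, we prove a matching lower bound over all adaptive algorithms.

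**AMS subject classifications.** 15A18, 41A30, 41A63, 65C05, 65D15

## 1. Introduction

The active subspace of a function $f$ is the dominant eigenspace of the second moment matrix of $\nabla f$ [3]. When $\nabla f$ is expensive, some or all of its evaluations can be replaced by those of a cheaper model $g$. The discrepancy $f-g$ then has two natural sizes: its standard deviation $\eta$ and the size $\sigma$ of its gradient. These can be very different. An oscillation of wavelength $T$, such as the perturbation in the analytical test problem of [8], has $\eta/\sigma$ of order $T$. In this paper, we ask whether the better accuracy of the values carries over to a subspace that is computed from gradients alone.

The sampling error of active subspaces is analyzed in [5, 7]. Their use for ridge approximation is justified by a Poincaré inequality, which bounds the squared error by the sum of the neglected eigenvalues [3, 15]. Constantine, Eftekhari, Hokanson, and Ward [4] show that the active subspace is nearly stationary for the true error. They also give an oscillatory example in which it is far from optimal.

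Several works allow inexact models. Constantine and Gleich [5, Theorem 3.10] bound the subspace error caused by approximate gradients by a multiple of $\sigma$. Lam, Zahm, Marzouk, and Willcox [8] use $\nabla g\nabla g^T$ as a control variate, and obtain a matrix error of order $\sigma/\sqrt{m_1}$ from $m_1$ high-fidelity gradients. Related covariance estimators that preserve definiteness appear in [9], and subspaces obtained from kernel surrogates are studied in [16]. In the multilevel method of Nobile, Raviola, and Tempone [11], the value error enters the function approximation bound through the triangle inequality, alongside the Poincaré bound for the approximate model. That bound does not compare the subspaces of two models.

The perturbation bounds of [5, 8] hold for arbitrary vector fields. We use the fact that the two fields are gradients, and obtain three results that are, to our knowledge, new. To summarize them, let the inputs be Gaussian, let the gradients and the spectral gap be of order one, and let $\tau$ be the sum of the neglected eigenvalues.

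1. The active subspaces of $f$ and $g$ differ by $O(\eta+\sigma\sqrt\tau+\sigma^2)$, instead of $O(\sigma)$.
2. The ridge approximation of $f$ on its active subspace has error at most $\|f-h\|_{L^2}+O(\|\nabla f-\nabla h\|_{L^2}^2)$, for every ridge function $h$ of the same rank.
3. A corrected multifidelity estimator has subspace error $O(\eta+\sigma(\sqrt\tau+\sigma)/\sqrt{m_1})$. For one active direction in high dimension and $\tau\ge\sigma^2$, the better of this estimator and that of [8] is minimax optimal up to constants.

The underlying cancellation is classical. Jacobian minors are divergences, so their averages can be controlled by function values, as in compensated compactness [10] and in the estimates of Brezis and Nguyen [2]. Average derivative estimation rests on a similar integration by parts [13]. Our contribution is a dimension-free form of this cancellation and its consequences for active subspaces.

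Section 2 fixes notation. Section 3 contains the deterministic results and defines the estimator, whose sampling error is analyzed in Section 4. Section 5 gives examples of sharpness, and Section 6 concludes.

## 2. Active subspaces of two models

Unless stated otherwise, $X\sim\mathcal N(0,I_d)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Z\|_{L^2}=(\mathbb E\|Z\|_F^2)^{1/2}$ for a random scalar, vector, or matrix. Functions inside expectations are evaluated at $X$. The space $W^{1,2}$ consists of the functions that are square integrable together with their weak gradients.

For $f,g\in W^{1,2}$, let
$$H=\mathbb E[\nabla f\nabla f^T],\qquad G=\mathbb E[\nabla g\nabla g^T],$$
with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and $\mu_1\ge\dots\ge\mu_d$. We set $u=f-g$ and assume
$$\operatorname{Var}(u)\le\eta^2,\qquad \|\nabla u\|_{L^2}\le\sigma. \tag{2.1}$$
By the Poincaré inequality, one can always take $\eta\le\sigma$.

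All projectors are orthogonal, and $R^\perp=I-R$. A *dominant projector* of rank $r$ of a symmetric matrix projects onto a span of eigenvectors for its $r$ largest eigenvalues. We fix $1\le r<d$ and a dominant projector $P$ of $H$ of rank $r$. We also fix numbers
$$\gamma\le\lambda_r-\lambda_{r+1},\qquad \tau\ge\lambda_{r+1}+\dots+\lambda_d.$$

Let $\operatorname{dist}(R,P)=\|R^\perp P\|_F$. When the ranks are equal, this is the metric $\|R-P\|_F/\sqrt2$, which is the Euclidean norm of the sines of the principal angles. In that case $\|P^\perp R\|=\|R-P\|\le\operatorname{dist}(R,P)$.

We use two known inequalities. The first is a form of the Davis–Kahan theorem [14, Theorem 2]. If $A$ and $A'$ are symmetric, with dominant projectors $R$ and $R'$ of rank $r$, then
$$\big(\lambda_r(A)-\lambda_{r+1}(A)\big)\operatorname{dist}(R',R)\le2\|A'-A\|_F. \tag{2.2}$$
The second is the subspace Poincaré inequality [3, 15]. For every projector $R$ and every $\varphi\in W^{1,2}$,
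$$\|\varphi-\mathbb E[\varphi\mid RX]\|_{L^2}\le\|R^\perp\nabla\varphi\|_{L^2}. \tag{2.3}$$

**Definition 2.1 (Multifidelity estimator [8]).** Given independent copies $X_1,\dots,X_{m_1+m_2}$ of $X$, with $m_1,m_2\ge1$, set
$$\widehat G=\frac1{m_2}\sum_{i=m_1+1}^{m_1+m_2}(\nabla g\nabla g^T)(X_i),\qquad 
\widehat H_{MF}=\widehat G+\frac1{m_1}\sum_{i=1}^{m_1}(\nabla f\nabla f^T-\nabla g\nabla g^T)(X_i).$$

## 3. Dimension reduction with accurate values

We first study the subspace obtained from $g$ alone (Section 3.1). We then modify the multifidelity estimator (Section 3.2) and turn to the ridge approximation error (Section 3.3).

### 3.1. Low-fidelity active subspace

For a matrix $B$, the Cauchy–Schwarz inequality bounds $\mathbb E[\nabla u^TB\nabla f]$ by $\sigma\|B\nabla f\|_{L^2}$. The next lemma replaces $B$ by its transpose, at a cost that involves only the value error.

**Lemma 3.1 (Transposition inequality).** *For every $B\in\mathbb R^{d\times d}$,*
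$$\big|\mathbb E[\nabla u^TB\nabla f]\big|\le\eta\,\|B\nabla f\|_{L^2}+\sigma\,\|B^T\nabla f\|_{L^2}.$$

*Proof.* Let $\varphi_k$ denote the projection of a function $\varphi$ onto the Hermite polynomials of total degree $k$. Its partial derivatives are Hermite components of degree $k-1$, and $\|\nabla\varphi_k\|_{L^2}^2=k\|\varphi_k\|_{L^2}^2$. By orthogonality,
$$\mathbb E[\nabla u^TB\nabla f]=\sum_{k\ge1}\mathbb E[\nabla u_k^TB\nabla f_k].$$

For a polynomial vector field $F$ with Jacobian $J$, let $\nabla^*F=x^TF-\operatorname{div}F$. Gaussian integration by parts gives the standard identities [12, Section 1.3]
$$\mathbb E[\nabla\varphi^TF]=\mathbb E[\varphi\,\nabla^*F],\qquad \mathbb E[(\nabla^*F)^2]=\mathbb E\|F\|^2+\mathbb E\operatorname{trace}(J^2).$$
Take $F=B\nabla f_k$, so that $J=BM$ with $M=\nabla^2f_k$. Because $M$ is symmetric,
$$\operatorname{trace}\big((BM)^2\big)=\operatorname{trace}\big((B^TM)^2\big)\le\|B^TM\|_F^2.$$
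The matrix $B^TM$ is the Jacobian of $B^T\nabla f_k$, so $\mathbb E\|B^TM\|_F^2=(k-1)\|B^T\nabla f_k\|_{L^2}^2$. It follows that
$$\big|\mathbb E[\nabla u_k^TB\nabla f_k]\big|\le\|u_k\|_{L^2}\|B\nabla f_k\|_{L^2}+\sqrt k\,\|u_k\|_{L^2}\|B^T\nabla f_k\|_{L^2}.$$
Sum over $k\ge1$ and apply the Cauchy–Schwarz inequality, using $\sum_{k\ge1}\|u_k\|_{L^2}^2\le\eta^2$ and $\sum_kk\|u_k\|_{L^2}^2\le\sigma^2$. ∎

The lemma is useful when $B$ maps active directions to inactive ones, because $B^T\nabla f$ then involves only the small inactive derivatives.

**Proposition 3.2.** *Let $R$ be a dominant projector of $G$ of any rank $r'<d$, and suppose that $\mu:=\mu_{r'+1}<\lambda_r$. Then*
$$\sqrt{\lambda_r}\,\operatorname{dist}(R,P)\le\|R^\perp P\nabla f\|_{L^2}\le\frac{\lambda_r}{\lambda_r-\mu}\left(\eta+\frac{2\sigma\sqrt\mu+\sigma^2}{\sqrt{\lambda_r}}\right). \tag{3.1}$$

*Proof.* Let $B=R^\perp P$ and $t=\|B\nabla f\|_{L^2}$. From $PHP\succcurlyeq\lambda_rP$ we get $\|B\|_F\le t/\sqrt{\lambda_r}$, which is the first inequality. From $R^\perp GR^\perp\preccurlyeq\mu R^\perp$ and $\nabla f=\nabla g+\nabla u$ we get
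$$\|B^T\nabla g\|_{L^2}\le\frac{\sqrt\mu\;t}{\sqrt{\lambda_r}},\qquad\|B^T\nabla f\|_{L^2}\le\frac{(\sqrt\mu+\sigma)\,t}{\sqrt{\lambda_r}}.$$

Since $P$ commutes with $H$ and $R$ commutes with $G$, we have $\operatorname{trace}(BH)=t^2$ and $\operatorname{trace}(BG)=\|B^T\nabla g\|_{L^2}^2$. Therefore
$$\Big(1-\frac\mu{\lambda_r}\Big)t^2\le\operatorname{trace}\big(B(H-G)\big)=\mathbb E[\nabla u^TB\nabla f]+\mathbb E[\nabla g^TB\nabla u].$$
By Lemma 3.1, the first term on the right is at most $\eta t+\sigma(\sqrt\mu+\sigma)t/\sqrt{\lambda_r}$. By the Cauchy–Schwarz inequality, the second is at most $\sigma\sqrt\mu\,t/\sqrt{\lambda_r}$. If $t>0$, dividing by $t$ gives (3.1), and if $t=0$ there is nothing to prove. ∎

For $r'=r$, the min-max principle gives $\sqrt\mu\le\sqrt{\lambda_{r+1}}+\sigma$. Thus, when $f$ is close to a ridge function, the subspace can tilt by an angle of order $\sigma$ only if the values are also wrong by order $\sigma$. Taking $r'>r$ covers spectra that decay without a gap.

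**Remark 3.3 (Eigenvalues).** The improvement does not extend to $\|H-G\|$, so it cannot be obtained from (2.2). For $g=\sqrt2\,T\cos(x_1/T)$ and $f=(1+\sigma)g$, the value error vanishes as $T\to0$, while $\lambda_1-\mu_1\to2\sigma+\sigma^2$.

### 3.2. Skew-corrected multifidelity estimator

The cancellation in Lemma 3.1 holds in expectation, but not sample by sample. As a result, $\widehat H_{MF}$ can give a worse subspace than $\widehat G$ (Section 5.2). To restore the cancellation, we use the skew-symmetric matrix
$$S=\mathbb E[\nabla f\nabla g^T-\nabla g\nabla f^T]$$
as the mean of a second control variate. This mean is unknown, but it is small whenever the values are accurate.

**Lemma 3.4.** *Assume (2.1) and $\|\nabla g\|\le L$ almost surely. If $X$ is standard Gaussian, then $\|S\|_F\le2L\eta$. If $X$ is uniform on $[-1,1]^d$, then $\|S\|_F\le5L\sqrt{\eta\sigma}$.*

*Proof.* See Appendix A.1. ∎

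**Definition 3.5 (Skew-corrected estimator).** In the setting of Definition 2.1, let $\widehat P$ be a dominant projector of $\widehat G$ of rank $r$. Set
$$\widehat S=\frac1{m_1}\sum_{i=1}^{m_1}(\nabla f\nabla g^T-\nabla g\nabla f^T)(X_i),\qquad\widehat H_{SC}=\widehat H_{MF}+\widehat P\widehat S-\widehat S\widehat P.$$

The matrix $\widehat H_{SC}$ is symmetric and uses exactly the same gradient evaluations as $\widehat H_{MF}$. The commutator changes only the blocks that couple an active direction $i$ of $\widehat G$ with an inactive direction $j$. There, it replaces the product $\partial_ig\,\partial_ju$ by $\partial_jg\,\partial_iu$. The new product has nearly the same mean as the old one, and both of its factors are small. The price is a bias of Frobenius norm at most $\|S\|_F$.

### 3.3. Relationship to ridge approximation

For a projector $R$, define the ridge approximation error
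$$\mathcal E(R)=\|f-\mathbb E[f\mid RX]\|_{L^2}.$$
The function $h=\mathbb E[f\mid PX]$ has gradient $\mathbb E[P\nabla f\mid PX]$. Writing $f=(f-h)+h$, and applying (2.3) and Jensen's inequality to $h$, gives
$$\mathcal E(R)\le\mathcal E(P)+\|R^\perp P\nabla f\|_{L^2}\le\mathcal E(P)+\sqrt{\lambda_1}\operatorname{dist}(R,P). \tag{3.2}$$
Hence using the low-fidelity subspace increases the true error by at most the right-hand side of (3.1).

It remains to bound $\mathcal E(P)$. For a ridge function $h$ of rank $r$, the Poincaré inequality gives $\mathcal E(P)\le\|\nabla f-\nabla h\|_{L^2}$. Treating $h$ as a low-fidelity model makes the gradient term quadratic.

**Proposition 3.6 (Oracle inequality).** *Suppose that $\lambda_r>0$. Let $h\in W^{1,2}$ satisfy $h(x)=h(Rx)$ for some projector $R$ of rank $r$. Then*
$$\mathcal E(P)\le\|f-h\|_{L^2}+\frac{5}{2\sqrt{\lambda_r}}\,\|\nabla f-\nabla h\|_{L^2}^2.$$

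*Proof.* Take $g=h$, $\eta=\|u\|_{L^2}$, and $\sigma=\|\nabla u\|_{L^2}$, and let $\kappa=\sigma^2/\sqrt{\lambda_r}$. Proposition 3.2 applies with $\mu=0$ and gives
$$s:=\|P-R\|\le(\eta+\kappa)/\sqrt{\lambda_r}. \tag{3.3}$$
Since $P$ is dominant and $R^\perp\nabla h=0$,
$$\|P^\perp\nabla f\|_{L^2}\le\|R^\perp\nabla f\|_{L^2}=\|R^\perp\nabla u\|_{L^2},\qquad\text{and so}\qquad\|P^\perp\nabla h\|_{L^2}\le2\sigma. \tag{3.4}$$

Choose orthonormal coordinates adapted to $P$. Let $N$ be the operator that multiplies each tensor Hermite polynomial by its degree in the inactive coordinates. As a bilinear form on $W^{1,2}$, it satisfies $\langle\varphi,N\psi\rangle=\mathbb E[\nabla\varphi^TP^\perp\nabla\psi]$. The map $\varphi\mapsto\varphi-\mathbb E[\varphi\mid PX]$ equals $\min(N,1)=N-(N-1)_+$. Expanding $f=h+u$ therefore yields
$$\mathcal E(P)^2\le\eta^2+\big(\langle h,Nh\rangle+2\langle u,Nh\rangle\big)-2\langle u,(N-1)_+h\rangle. \tag{3.5}$$
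By (3.4), the term in parentheses is
$$\|P^\perp\nabla f\|_{L^2}^2-\|P^\perp\nabla u\|_{L^2}^2\le\mathbb E[\nabla u^T(P-R)\nabla u]\le s\sigma^2.$$

For the last term of (3.5), note that each Hermite component $h_k$ depends only on $Rx$. Thus $\nabla^2h_k=R\,\nabla^2h_k$, and
$$\begin{aligned}\|(N-1)_+h_k\|_{L^2}^2&\le\langle h_k,N(N-1)h_k\rangle=\|P^\perp\nabla^2h_k\,P^\perp\|_{L^2}^2\\&\le s^2\|\nabla^2h_k\,P^\perp\|_{L^2}^2=s^2(k-1)\|P^\perp\nabla h_k\|_{L^2}^2.\end{aligned}$$
Since $N$ preserves the total degree, (3.4) gives
$$|\langle u,(N-1)_+h\rangle|\le s\sum_k\sqrt k\,\|u_k\|_{L^2}\|P^\perp\nabla h_k\|_{L^2}\le2s\sigma^2.$$
Inserting both bounds in (3.5) and using (3.3), we obtain
$$\mathcal E(P)^2\le\eta^2+5s\sigma^2\le\eta^2+5\kappa(\eta+\kappa)\le(\eta+\tfrac52\kappa)^2.\qquad∎$$

Let $\mathcal E_*$ be the infimum of $\mathcal E(R)$ over all projectors of rank $r$. For $p\ge1$, let $M_p^2=\sum_kk^p\|f_k\|_{L^2}^2$ be the squared Gaussian Sobolev seminorm of order $p$. For instance, $M_2^2=\|\nabla f\|_{L^2}^2+\|\nabla^2f\|_{L^2}^2$.

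**Corollary 3.7.** *If $\lambda_r>0$ and $M_p<\infty$, then*
$$\mathcal E(P)\le\mathcal E_*+\frac{5M_p^{2/p}}{2\sqrt{\lambda_r}}\,\mathcal E_*^{\,2-2/p}.$$
*In particular, $\mathcal E(P)\le\big(1+\tfrac52M_2/\sqrt{\lambda_r}\big)\,\mathcal E_*$ when $M_2<\infty$.*

*Proof.* Take $h=\mathbb E[f\mid RX]$ and $u=f-h$. Conditional expectation preserves each Hermite degree, so $\|u_k\|_{L^2}\le\|f_k\|_{L^2}$. Hölder's inequality gives $\sum_kk\|u_k\|_{L^2}^2\le M_p^{2/p}\mathcal E(R)^{2-2/p}$. Apply Proposition 3.6 and take the infimum over $R$. ∎

For $p>2$, with $M_p$ and $1/\lambda_r$ bounded, the ratio $\mathcal E(P)/\mathcal E_*$ tends to one as $\mathcal E_*\to0$. For $p<2$, it can be unbounded (Section 5.1). In comparison, the same interpolation applied to the Poincaré bound gives only $\mathcal E(P)\le M_p^{1/p}\mathcal E_*^{1-1/p}$.

## 4. A non-asymptotic analysis of the corrected estimator

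We now bound the sampling error and show that the bound is optimal. The proofs are in Appendix A. We assume that, almost surely,
$$\|\nabla f\|\le L,\qquad\|\nabla g\|\le L,\qquad\|\nabla f-\nabla g\|\le\sigma. \tag{4.1}$$
The hypotheses of [8], with its constants $\beta$ and $\theta$, imply (4.1) with $\sigma=\theta\sqrt{\operatorname{trace}H}$ and $L=(\beta+\theta)\sqrt{\operatorname{trace}H}$. Let $\widehat P_{MF}$ and $\widehat P_{SC}$ be dominant projectors of rank $r$ of the two estimators.

**Proposition 4.1.** *Let $X$ have any distribution. Assume (4.1) and $\gamma\ge8\sigma L>0$. Then*
$$\|\operatorname{dist}(\widehat P_{SC},P)\|_{L^2}\le\frac{44}\gamma\left(\|S\|_F+\frac{\sigma(\sqrt\tau+\sigma)}{\sqrt{m_1}}+\frac{L^2}{\sqrt{m_2}}\right). \tag{4.2}$$
*The low-fidelity projector $\widehat P$ satisfies the same bound with $m_1$ replaced by $1$. For the uncorrected estimator,*
$$\|\operatorname{dist}(\widehat P_{MF},P)\|_{L^2}\le\frac2\gamma\left(\frac{2\sigma L}{\sqrt{m_1}}+\frac{L^2}{\sqrt{m_2}}\right). \tag{4.3}$$

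*Proof.* See Appendix A.2. ∎

Lemma 3.4 bounds $\|S\|_F$, and (3.2) converts these estimates into bounds on the ridge approximation error.

To compare with [8], let $\delta_H=\operatorname{trace}H/\lambda_1$ be the intrinsic dimension, and suppose that $\gamma$ is comparable to $\lambda_1$. For a subspace error $\varepsilon$, the sufficient condition in [8, Proposition 4.1] asks for at least order $\varepsilon^{-2}\delta_H^2\theta^2\log(2d)$ high-fidelity gradients. By (4.2), it is enough to take $m_1\ge1$ of order
$$\varepsilon^{-2}\delta_H^2\,\theta^2\Big(\theta^2+\frac\tau{\operatorname{trace}H}\Big),$$
provided that $\|S\|_F$ and $L^2/\sqrt{m_2}$ are below a small multiple of $\varepsilon\gamma$. The factor in parentheses is small precisely when the low-fidelity model is good and the neglected eigenvalues are small.

For the lower bound, take $r=1$ and Gaussian inputs. Let $\mathcal F_d(\eta,\sigma,\tau)$ be the set of smooth pairs $(f,g)$ on $\mathbb R^d$ that satisfy (2.1), satisfy (4.1) with $L=2$, and have
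$$\lambda_1-\lambda_2\ge\tfrac12,\qquad\lambda_2+\dots+\lambda_d\le\tau.$$
An *$m$-query algorithm* knows $g$ and the parameters of the class. It observes $f$ and $\nabla f$ at $m$ points, which it may choose adaptively and at random, and returns a projector $\widetilde P$ of rank one.

**Proposition 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\eta^2\le\sigma^2\le\tau\le2^{-10}$, $m\ge1$, and $d\ge2+\max\{4400m,\,16\sigma^2/\eta^2\}$. Set*
$$\mathcal R_m=\min\Big\{\eta,\frac\sigma{\sqrt m}\Big\}+\frac{\sigma\sqrt\tau}{\sqrt m}.$$
*Then, with the infimum taken over all $m$-query algorithms,*
$$c\,\mathcal R_m\le\inf_{\widetilde P}\ \sup_{(f,g)\in\mathcal F_d(\eta,\sigma,\tau)}\|\operatorname{dist}(\widetilde P,P)\|_{L^2}\le C\,\mathcal R_m.$$

*Proof.* See Appendix A.3. ∎

The proposition identifies three regimes.

| High-fidelity budget | Order of the optimal error | Attained by |
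|---|---|---|
| $m\le\sigma^2\tau/\eta^2$ | $\sigma\sqrt{\tau/m}$ | $\widehat H_{SC}$ |
| $\sigma^2\tau/\eta^2\le m\le\sigma^2/\eta^2$ | $\eta$ | $\widehat H_{SC}$ |
| $m\ge\sigma^2/\eta^2$ | $\sigma/\sqrt m$ | $\widehat H_{MF}$ |

In the middle regime, further evaluations improve the worst-case error by at most a constant factor, whatever the algorithm. The bias of $\widehat H_{SC}$ is therefore harmless until $m$ reaches $\sigma^2/\eta^2$. Beyond that budget, the correction should be dropped.

## 5. Analytical examples

The following examples have $r=1$ and can be computed exactly. We write $\mathbf e_i$ for the coordinate vectors.

### 5.1. An oblique oscillation

The pair $f=x_1$, $g=x_1+\eta x_2$, with $\eta\to0$, shows that the coefficient of $\eta$ in (3.1) cannot be reduced.

For the other terms, let $w=(\mathbf e_1+\mathbf e_2)/\sqrt2$. For $q\ge0$, the leading eigenvector of $\mathbf e_1\mathbf e_1^T+q\,ww^T$ makes the angle
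$$\vartheta(q)=\tfrac12\arctan q \tag{5.1}$$
with $\mathbf e_1$. The function
$$F_\alpha(x)=x_1+\sqrt2\,\alpha T\cos(w^Tx/T)$$
has a second moment matrix of this form, with $q=\alpha^2(1-\exp(-2/T^2))$.

Take $g=F_\alpha$ and $f=F_{\alpha+\sigma}$, and let $T\to0$, so that $\eta\to0$. For small $\alpha$ and $\sigma$, the angle between the two active subspaces is asymptotic to $\alpha\sigma+\sigma^2/2$, and $\mu_2$ is asymptotic to $\alpha^2/2$. Both $\sigma\sqrt\mu$ and $\sigma^2$ are therefore needed in (3.1). The case $\alpha=0$, with $h=x_1$, shows that the quadratic term in Proposition 3.6 is also needed.

Next fix $1\le p<2$, take $f=F_\alpha$ with $\alpha=T^{p-1}$, and let $T\to0$. The oscillation has $L^2$ norm $O(T^p)$ and second-order seminorm $O(T^{p-2})$, so $M_p$ stays bounded by Hölder's inequality. We have $\lambda_1\ge1$ and $\mathcal E_*\le\sqrt2\,T^p$. On the other hand,
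$$\mathcal E(P)\ge\sin\vartheta(q)-\sqrt2\,T^p,$$
which is of order $T^{2p-2}$. The exponent in Corollary 3.7 is thus attained, and $\mathcal E(P)/\mathcal E_*\to\infty$. Two derivatives are the exact threshold for quasi-optimality.

### 5.2. A transverse oscillation

Let $g=x_1$ and $f=x_1-\sigma T\cos(x_2/T)$, with $T\le1$ and $\sigma\le1/2$. The matrix $H$ is diagonal, and $\widehat P=P=\mathbf e_1\mathbf e_1^T$. Let $a$ and $b$ be the sample means of $\sin(x_2/T)$ and $\sin^2(x_2/T)$ over the first $m_1$ points. In the first two coordinates,
$$\widehat H_{MF}=\begin{pmatrix}1&\sigma a\\\sigma a&\sigma^2b\end{pmatrix},\qquad\widehat H_{SC}=\begin{pmatrix}1&0\\0&\sigma^2b\end{pmatrix}.$$
The corrected estimator returns the exact subspace. The uncorrected one tilts it by $\frac12\arctan\big(2\sigma a/(1-\sigma^2b)\big)$, whose root mean square is of order $\sigma/\sqrt{m_1}$ for every $T\le1$. So (4.3) does not improve as $\eta\to0$. In the first regime of Section 4, $\widehat H_{MF}$ misses the optimal error by a factor of order $\tau^{-1/2}$.

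### 5.3. A boundary layer on the cube

Let $X$ be uniform on $[-1,1]^{n+1}$, and take $g=x_1$ and $f=x_1+\sigma\max_{j\ge2}x_j$. The maximum has variance at most $4/n^2$, so we may take $\eta=2\sigma/n$. With $\mathbf 1$ the vector of ones,
$$H=\begin{pmatrix}1&(\sigma/n)\mathbf 1^T\\(\sigma/n)\mathbf 1&(\sigma^2/n)I_n\end{pmatrix}.$$
Here $\|S\|_F=\sqrt{\eta\sigma}$, and the angle between the two active subspaces is $\arctan\sqrt{\eta\sigma/2}$. For $\sigma=1/n$, this angle has order $n^{-3/2}$, whereas $\eta+\sigma^2=3n^{-2}$. Hence Proposition 3.2 fails on the cube, and the square root in Lemma 3.4 is sharp.

## 6. Conclusions

For Gaussian inputs and nearly ridge functions, the active subspace responds to model error at first order in the values and at second order in the gradients. This fact gives an oracle inequality for ridge approximation. It also leads to a correction of the multifidelity estimator that requires no additional evaluations and is optimal until the budget reaches $\sigma^2/\eta^2$. For uniform inputs, the subspace bounds of Proposition 4.1 hold with $\sqrt{\eta\sigma}$ in place of $\eta$.

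The results require the low-fidelity gradient to be the true gradient of the function whose values are accurate. Automatic differentiation provides this, but a separately discretized adjoint need not. The minimax statement is proved for one active direction, Gaussian inputs, $\tau\ge\sigma^2$, and large ambient dimension. We have not tested the estimator on engineering models.

## Appendix A. Proofs of main results

### A.1. Proof of Lemma 3.4

We have $S=\mathbb E[\nabla u\nabla g^T-\nabla g\nabla u^T]$. Hence $\|S\|_F$ is the supremum of $2\,\mathbb E[\nabla u^TA\nabla g]$ over skew-symmetric $A$ with $\|A\|_F=1$. We may assume that $\mathbb Eu=0$. Keeping $u$ fixed, we may also assume that $g$ is smooth with bounded second derivatives, by mollifying an $L$-Lipschitz extension of $g$ and passing to the limit.

In the Gaussian case, $\operatorname{div}(A\nabla g)=0$. Integration by parts gives
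$$\mathbb E[\nabla u^TA\nabla g]=\mathbb E[u\,X^TA\nabla g]\le\eta L\,\|A^TX\|_{L^2}=\eta L.$$

In the uniform case, we may assume $0<\eta<\sigma$, since $S=0$ if $\eta=0$ and $\|S\|_F\le2L\sigma$ always. Let
$$\ell=\eta/\sigma,\qquad\omega(t)=\min\{1,(1-|t|)/\ell\},\qquad\omega_i=\omega(x_i),\qquad\zeta_i=-\omega'(x_i).$$
The $\zeta_i$ are independent and centered, with variance $1/\ell$, and $\mathbb E(1-\omega_i)^2=\ell/3$.

The matrix field $A^\omega_{ij}=A_{ij}\omega_i\omega_j$ is skew-symmetric and has zero diagonal. When we integrate by parts, the boundary terms vanish because $\omega(\pm1)=0$, and the second derivatives of $g$ cancel. Thus
$$\mathbb E[\nabla u^TA^\omega\nabla g]=\mathbb E\Big[u\sum_{i,j}\zeta_iA_{ij}\,\omega_j\,\partial_jg\Big]\le\eta L\,\|A^T\zeta\|_{L^2}=\frac{\eta L}{\sqrt\ell}.$$
Since $0\le1-\omega_i\omega_j\le(1-\omega_i)+(1-\omega_j)$, we also have
$$\mathbb E[\nabla u^T(A-A^\omega)\nabla g]\le\sigma L\,\|A-A^\omega\|_{L^2}\le2\sigma L\sqrt{\ell/3}.$$
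Adding the two bounds gives $\|S\|_F\le2(1+2/\sqrt3)L\sqrt{\eta\sigma}\le5L\sqrt{\eta\sigma}$. ∎

### A.2. Proof of Proposition 4.1

We first record that a small perturbation inside the active block does not move the subspace.

**Lemma A.1.** *Let $E_1,E_2$ be symmetric, with $\|E_1\|\le\gamma/2$. Every dominant projector $P'$ of rank $r$ of $H+E_1+E_2$ satisfies*
$$\operatorname{dist}(P',P)\le\frac4\gamma\big(\sqrt2\,\|E_1P^\perp\|_F+\|E_2\|_F\big).$$

*Proof.* The matrix $H+PE_1P$ has dominant projector $P$ and spectral gap at least $\gamma/2$. Moreover, $E_1-PE_1P=E_1P^\perp+P^\perp E_1P$ has Frobenius norm at most $\sqrt2\|E_1P^\perp\|_F$. Apply (2.2). ∎

Let $v=(\nabla f+\nabla g)/2$ and $K=\mathbb E[\nabla u\,v^T]$. Let $\widehat K$ be the mean of $\nabla u\,v^T$ over the first $m_1$ samples, and let $\Delta=\widehat K-K$. Expanding the products shows that
$$H-G=K+K^T,\quad S=K-K^T,\quad\widehat H_{MF}-\widehat G=\widehat K+\widehat K^T,\quad\widehat S=\widehat K-\widehat K^T.$$
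By (4.1) and independence,
$$\|\Delta\|\le2\sigma L,\qquad\|\Delta\|_{L^2}\le\frac{\sigma L}{\sqrt{m_1}},\qquad\|\widehat G-G\|_{L^2}\le\frac{L^2}{\sqrt{m_2}}. \tag{A.1}$$
Since $\widehat H_{MF}-H=\Delta+\Delta^T+\widehat G-G$, inequality (4.3) follows from (2.2).

Next set $\xi=\sigma(\sqrt\tau+\sigma)$ and $D=\operatorname{dist}(\widehat P,P)$. We have $\|P^\perp v\|_{L^2}\le\sqrt\tau+\sigma$, so $\|KP^\perp\|_F\le\xi$. Apply Lemma A.1 with $E_1=G-H=S-2K$, whose operator norm is at most $2\sigma L$, and with $E_2=\widehat G-G$. This gives
$$\frac\gamma4\|D\|_{L^2}\le2\sqrt2\,\xi+\sqrt2\,\|S\|_F+\frac{L^2}{\sqrt{m_2}}, \tag{A.2}$$
which proves the claim for $\widehat P$.

Finally, let $\widehat Q=I-\widehat P$. Splitting into blocks gives $\widehat H_{SC}-H=E_1+E_2$, where now
$$\begin{aligned}E_1&=\widehat P(\Delta+\Delta^T)\widehat P,\\E_2&=2\widehat P\Delta\widehat Q+2\widehat Q\Delta^T\widehat P+\widehat Q(\Delta+\Delta^T)\widehat Q+\big(\widehat PS\widehat Q-\widehat QS\widehat P\big)+\big(\widehat G-G\big).\end{aligned}$$
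The block $\widehat Q\Delta\widehat P$ has cancelled. We have $\|E_1\|\le4\sigma L\le\gamma/2$, and
$$\|E_1P^\perp\|_F\le2\|\Delta\|_FD,\qquad\|E_2\|_F\le2\sqrt2\,\|\Delta\widehat Q\|_F+\|S\|_F+\|\widehat G-G\|_F.$$

The projector $\widehat P$ is independent of $\Delta$, and $\|\widehat Qv\|\le\|P^\perp v\|+LD$ pointwise. Therefore
$$\mathbb E\big[\|\Delta\widehat Q\|_F^2\,\big|\,\widehat P\big]\le\frac{(\xi+\sigma LD)^2}{m_1}.$$
Lemma A.1 and (A.1) now yield
$$\|\operatorname{dist}(\widehat P_{SC},P)\|_{L^2}\le\frac4\gamma\left(\frac{2\sqrt2\,\big(\xi+2\sigma L\|D\|_{L^2}\big)}{\sqrt{m_1}}+\|S\|_F+\frac{L^2}{\sqrt{m_2}}\right).$$
Since $2\sigma L\le\gamma/4$, we can insert (A.2). The largest resulting coefficient is $4(8+2\sqrt2)<44$, which proves (4.2). ∎

### A.3. Proof of Proposition 4.2

For the upper bound, take $m_1=m$ and $m_2$ sufficiently large. The condition $8\sigma L\le1/2$ holds because $\sigma\le1/32$. If $\eta\le\sigma/\sqrt m$, use (4.2) and Lemma 3.4. Otherwise use (4.3).

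For the lower bound, it suffices to treat the two terms of $\mathcal R_m$ separately. Following Bakhvalov [1], we bound the mean square error of a deterministic algorithm under a distribution on the class. Randomized algorithms are covered by conditioning on their internal randomness. In both constructions $g$ is fixed, and $f-g$ is a finite signed sum of smooth functions with disjoint closed supports. Each query therefore reveals at most one sign.

**Step 1: the term $\sigma\sqrt{\tau/m}$.** Let $n=2m$ and $Z\sim\mathcal N(0,1)$. There exist smooth even functions $\psi_1,\dots,\psi_n$ with disjoint supports such that
$$|\psi_j|\le\eta/\sigma,\qquad|\psi_j'|\le1,\qquad\mathbb E[\psi_j'(Z)^2]=\frac1{4n}.$$
To construct them, divide $(0,\infty)$ into $n$ intervals of equal probability for $|Z|$. Choose smooth cutoffs $0\le\chi_j\le1$, compactly supported in the interiors of these intervals, with $\mathbb E[\chi_j(|Z|)^2]\ge3/(4n)$. Set $\psi_j(t)=a_jT\chi_j(|t|)\cos(t/T)$, with $a_j>0$ determined by the third condition. By the Riemann–Lebesgue lemma, $\limsup_{T\to0}a_j^2\le2/3$. The first two conditions then hold for small $T$.

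With $w$ as in Section 5.1 and independent uniform signs $s_j$, let
$$g=x_1+\sqrt\tau\sum_j\psi_j(w^Tx),\qquad f=g+\sigma\sum_js_j\psi_j(w^Tx).$$
Each $\psi_j'$ is odd, so $H=\mathbf e_1\mathbf e_1^T+q\,ww^T$ with
$$q=\frac{\tau+\sigma^2}4+\frac{\sigma\sqrt\tau}{2n}\sum_js_j\in[0,\tau].$$
Thus $\lambda_1\ge1$, the remaining eigenvalues sum to at most $\tau$, and the pair belongs to the class.

At least $m$ signs remain unrevealed. Resampling them gives a second model with the same law, on which the algorithm returns the same output. Its parameter $q'$ satisfies $\mathbb E(q-q')^2\ge\sigma^2\tau/(8m)$. By (5.1), the two active subspaces are at distance at least $|q-q'|/4$. The triangle inequality gives
$$\|\operatorname{dist}(\widetilde P,P)\|_{L^2}\ge\frac18\|q-q'\|_{L^2}\ge\frac{\sigma\sqrt\tau}{23\sqrt m}.$$

**Step 2: a family with small values.** Now let $n=\lceil\max\{4400m,16\sigma^2/\eta^2\}\rceil$ and $y=(x_2,\dots,x_{n+1})$. Set $\alpha=4\sigma/\sqrt n$, so that $\alpha\le\eta$. We write $\odot$ for the entrywise product.

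We use the Gilbert–Varshamov construction. Let $\mathcal C$ be a subgroup of $(\{\pm1\}^n,\odot)$ that is maximal subject to every element other than $\mathbf 1$ having at least $n/4$ negative entries. By maximality, every sign vector is at Hamming distance less than $n/4$ from $\mathcal C$. Hoeffding's inequality then gives $|\mathcal C|\ge\exp(n/8)$.

For $z\in\mathcal C$, consider the open cone
$$V_z=\{y:\ z^Ty>z'^Ty\ \text{ for all }z'\in\mathcal C\setminus\{z\}\}.$$
These cones are disjoint and cover almost all of $\mathbb R^n$. Since $V_z=z\odot V_{\mathbf 1}$, each has probability $1/|\mathcal C|$. The function
$$\phi_0(y)=\frac1{2\sqrt n}\Big(\min_{z\in\mathcal C\setminus\{\mathbf 1\}}(\mathbf 1-z)^Ty\Big)_+$$
is $1$-Lipschitz and is positive exactly on $V_{\mathbf 1}$. There it satisfies $\mathbf 1^T\nabla\phi_0\ge\sqrt n/4$ almost everywhere, so $|\mathcal C|\,\|\mathbb E\nabla\phi_0\|\ge1/4$. Mollifying $(\phi_0-\epsilon)_+$ for small $\epsilon>0$ gives a smooth $1$-Lipschitz function $\phi$, with closed support in $V_{\mathbf 1}$, such that
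$$b:=|\mathcal C|\,\mathbb E\nabla\phi\quad\text{satisfies}\quad\|b\|\ge1/5.$$

Jensen's inequality on $V_{\mathbf 1}$, followed by the Gaussian logarithmic Sobolev inequality [6], gives
$$\mathbb E[\phi^2]\log|\mathcal C|\le\mathbb E\Big[\phi^2\log\frac{\phi^2}{\mathbb E\phi^2}\Big]\le2\,\mathbb E\|\nabla\phi\|^2\le\frac2{|\mathcal C|}.$$
For signs $(s_z)_{z\in\mathcal C}$, let $g=x_1$ and $f=g+u$, where $u=\sigma\sum_zs_z\phi(z\odot y)$. Then $\|\nabla u\|\le\sigma$ and $\mathbb Eu^2\le2\sigma^2/\log|\mathcal C|\le\alpha^2$. The mean gradient is
$$\nu:=\mathbb E\nabla_yu=\frac\sigma{|\mathcal C|}\sum_zs_z\,(z\odot b).$$
Since $\nu=\mathbb E[y\,u]$, Bessel's inequality gives $\|\nu\|\le\alpha$.

In the coordinates $(x_1,y)$,
$$H=\begin{pmatrix}1&\nu^T\\\nu&W\end{pmatrix},\qquad W\succcurlyeq0,\quad\operatorname{trace}W\le\sigma^2.$$
Hence $1\le\lambda_1\le1+\sigma^2$, the remaining eigenvalues sum to at most $\sigma^2\le\tau$, and the pair belongs to the class.

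**Step 3: the term $\min\{\eta,\sigma/\sqrt m\}$.** The leading eigenvector of $H$ is proportional to $(1,a)$, with $a=(\lambda_1I-W)^{-1}\nu$. The eigenvalues of $\lambda_1I-W$ lie in $[1-\sigma^2,1+\sigma^2]$, so $\|a-\nu\|\le2\sigma^2\alpha$. The $(y,x_1)$ block of $P$ is $a/(1+\|a\|^2)$. Using $\alpha\le\sigma$, it lies within $2\sigma^2\alpha+\|a\|^3\le6\sigma^2\alpha$ of $\nu$.

Let $\widetilde\nu$ be the projection of the $(y,x_1)$ block of $\widetilde P$ onto the centered ball of radius $\alpha$. Then
$$\|\widetilde\nu-\nu\|\le\operatorname{dist}(\widetilde P,P)+6\sigma^2\alpha. \tag{A.3}$$

Draw $Z\sim\mathcal N(0,I_n)$ and set $s_z=\operatorname{sign}(Z^T(z\odot b))$. Then
$$\mathbb E[Z^T\nu]=\sigma\|b\|\sqrt{2/\pi}\ge\sigma/7.$$
Each query has at most two possible answers, so $\widetilde\nu$ takes at most $2^m$ values, all of norm at most $\alpha$. The standard bound on a maximum of Gaussian variables, together with $n\ge4400m$, gives
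$$\mathbb E[Z^T\widetilde\nu]\le\alpha\sqrt{2m\log2}\le\sigma/14.$$
By the Cauchy–Schwarz inequality, $\sqrt n\,\|\nu-\widetilde\nu\|_{L^2}\ge\sigma/14$, that is, $\|\nu-\widetilde\nu\|_{L^2}\ge\alpha/56$. Since $6\sigma^2\le1/112$, (A.3) yields
$$\|\operatorname{dist}(\widetilde P,P)\|_{L^2}\ge\frac\alpha{112}=\frac\sigma{28\sqrt n}.$$
By the choice of $n$, this is at least a constant multiple of $\min\{\eta,\sigma/\sqrt m\}$. Together with Step 1, this proves the lower bound. ∎
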